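# Entanglement-Assisted Quantum Codes Approach the Plotkin Limit with Less Than Half an Ebit per Qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entanglement-assisted qubit code of positive rate has asymptotic relative distance at most $3/4$, however much entanglement it uses. Stabilizer codes and nondegenerate codes can approach this limit only if their entanglement rate tends to one ebit per transmitted qubit. We show that $1/(3\ln 2)\approx0.481$ ebits per qubit suffice for general codes. This determines the largest relative distance compatible with positive rate at every entanglement rate $\rho\ge1/(3\ln2)$. In that range, no improvement of the linear programming bounds of Lai and Ashikhmin can force the rate to zero below relative distance $3/4$. For smaller $\rho>0$, we achieve every relative distance below $2/3+(\rho\ln2)/4$.

The codes are exact and use ordinary ebits. They are encoded by operators that are invariant under permutations within blocks of qubits. The proof is nonconstructive.

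## I. Introduction

An entanglement-assisted (EA) quantum code protects $n$ transmitted qubits with the help of $c$ ebits shared in advance [2]. Since ebits are costly, a basic problem is to decide how many are needed for a given minimum distance $d$ [3]. We study this problem for long codes of positive rate, in terms of the relative distance $\delta=d/n$ and the entanglement rate $\rho=c/n$.

Lai and Ashikhmin [1] defined general, possibly nonadditive, EA codes and bounded their size by linear programming. For degenerate codes, their asymptotic Hamming bound requires $\delta<1/3$, and their first linear programming bound requires $\delta\le0.3152$. They asked whether degenerate codes of positive rate can violate these bounds, in particular for $1/3<\delta<3/4$. The endpoint $3/4$ comes from the Plotkin bound of Lai, Brun, and Wilde [8], which does not involve $c$. One would expect a sharper bound when entanglement is limited.

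Known constructions support this expectation. Grassl's teleportation scheme [4] approaches $\delta=1/2$ with little entanglement. Combining it with superdense coding on some of the qubits, as in the classical codes of Prasad and Grassl [9], gives $1/2+\rho/4$. The mixed-alphabet argument of Ashikhmin and Litsyn [10] adapts to show that this is optimal for stabilizer codes and for the codeword stabilized (CWS) codes of [11]. Later work has refined the Singleton bound [5], [6] and improved the Gilbert–Varshamov bound over large alphabets [7]. EA codes outside the CWS framework, including short permutation-invariant ones, were recently given by DeFranco and Nemec [12].

We show that the expectation fails for general codes. Every relative distance below $3/4$ is achievable at positive rate with entanglement rate at most
$$\rho_0=\frac1{3\ln2}=0.4808\ldots,$$
where stabilizer codes stop at $0.6202\ldots$. For $0<\rho<\rho_0$, we achieve every relative distance below $2/3+(\rho\ln2)/4$ (Theorem 13).

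The idea is as follows. The permutation-invariant operators on $m$ qubits have a basis of average weight $3m/4$, just as the full operator algebra does. However, most of their dimension lies in sectors of large spin, which occupy an exponentially small part of the state space. Over many blocks of $m$ qubits, we can therefore keep most of the encoding freedom while sharing entanglement only on a small subspace.

Reducing the number of error conditions by permutation symmetry is standard [13], [14], and existence proofs that count such conditions go back to Knill, Laflamme, and Viola [15]. We work with Kraus operators, as in the zero-error setting of Duan, Severini, and Winter [16]. The main difficulty is that the encoders must be exactly normalized. We overcome it by an iteration modeled on Gross's golfing scheme [17], followed by a fixed-point argument.

Section II collects the tools. Section III gives the Plotkin bounds and the stabilizer benchmark, which adapt known arguments. Section IV proves the existence theorem for Kraus operators, and Section V constructs the codes. Open questions are left to Section VI.

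## II. Preliminaries

### A. Entanglement-Assisted Quantum Codes

Let $\overline{\mathcal G}_n$ be the set of $n$-fold tensor products of $I,X,Y,Z$, and let $\mathrm{wt}(E)$ count the nonidentity factors of $E$.

**Definition 1** ([1]). An $((n,M,d;c))$ *EA quantum code* is an $M$-dimensional subspace, with projector $P$, of Alice's $n$ qubits and Bob's $c$ qubits such that:

1. every state in the subspace has Bob's marginal equal to $I/2^c$;
2. $P(E\otimes I)P$ is a multiple of $P$ for every $E\in\overline{\mathcal G}_n$ with $\mathrm{wt}(E)<d$.

The code is *CWS* if it has an orthonormal basis $\{W_x|S\rangle\}$, where $|S\rangle$ is a stabilizer state and $W_x\in\overline{\mathcal G}_{n+c}$. Stabilizer codes are CWS.

**Definition 2.** For $0<\rho\le1$, let $\delta^*(\rho)$ be the supremum of those $\delta$ for which there are $R>0$ and arbitrarily long $((n,M,d;c))$ codes with
$$M\ge2^{Rn},\qquad d\ge\delta n,\qquad c\le\rho n.$$
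Define $\delta^*_{\rm stab}$ and $\delta^*_{\rm CWS}$ by restricting to stabilizer and CWS codes.

We use Hoeffding's inequality in the following form. A sum of $\ell$ independent variables with values in $[0,m]$ falls below its mean by $\gamma\ell m$ or more with probability at most $e^{-2\gamma^2\ell}$.

### B. Permutation-Invariant Operators

Let $m$ be even. Schur–Weyl duality gives
$$(\mathbb C^2)^{\otimes m}=\bigoplus_{s=0}^{m/2}\mathbb C^{a_s}\otimes\mathbb C^{b_s},\qquad a_s=m-2s+1,\qquad b_s=\binom ms-\binom m{s-1}.$$
The operators $u^{\otimes m}$, $u\in SU(2)$, act irreducibly on each $\mathbb C^{a_s}$. The permutation-invariant operators form the algebra $\bigoplus_s\mathrm{Mat}(a_s)\otimes I$, of dimension
$$D_m=\sum_sa_s^2=\binom{m+3}3.$$
The sector $s=0$ is the symmetric subspace. Write $\overline E$ for the average of $E$ over all permutations of the qubits, and put $\pi(s)=a_s^2/D_m$.

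**Lemma 3.**

1. The invariant algebra has a basis, with a weight in $[0,m]$ assigned to each element, such that the average weight is $3m/4$ and every $\overline E$, $E\in\overline{\mathcal G}_m$, lies in the span of the elements of weight at most $\mathrm{wt}(E)$.
2. The same holds for $\mathrm{Mat}(a_0)$ and the restrictions of the $\overline E$ to the symmetric subspace, with average weight at least $2m/3$.
3. The quantity $h_m=\frac1m\sum_s\pi(s)\log_2b_s$ tends to $\rho_0$ as $m\to\infty$.
4. If $m+1$ is a power of an odd prime $p$, then $p$ divides no $b_s$.

*Proof.* 1) Take the distinct operators $\overline E$. They are indexed by the numbers of factors $I,X,Y,Z$, and by symmetry each of these numbers has average $m/4$.

2) On the symmetric subspace, $\overline E$ is determined by the compression of $E$ to the symmetric subspace of any $w$ qubits containing its support. So the errors of weight at most $w$ span a space $\mathcal O_w$ of dimension at most $(w+1)^2$. Choose a basis adapted to $\mathcal O_0\subseteq\dots\subseteq\mathcal O_m$, and give each element the least index $w$ at which it appears. The average weight is at least
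$$\sum_{w=0}^{m-1}\Big(1-\frac{(w+1)^2}{(m+1)^2}\Big)=m-\frac{m(2m+1)}{6(m+1)}\ge\frac{2m}3.$$

3) Since $\binom ms/(m+1)\le b_s\le\binom ms$, we have $\log_2b_s=mH_2(s/m)+O(\log m)$, where $H_2$ is the binary entropy. With $x=1-2s/m$, the resulting Riemann sum tends to
$$\int_0^13x^2H_2\Big(\frac{1-x}2\Big)dx=1-\frac1{\ln2}\sum_{j\ge1}\frac3{(2j-1)(2j)(2j+3)}.$$
The summand equals $\big(\frac1{2j-1}-\frac1{2j}\big)-\frac14\big(\frac1{2j-1}-\frac1{2j+3}\big)$, so the series sums to $\ln2-1/3$.

4) Modulo $p$ we have $(1+t)^m=(1+t^{m+1})/(1+t)$, so $\binom ms\equiv(-1)^s$. Thus $b_0=1$, and $b_s\equiv\pm2$ for $s\ge1$. ∎

**Remark:** The integral above is Page's average entropy of one qubit of a random two-qubit pure state [18].

### C. Thin Subspaces and Random Unitaries

Let $\mathcal A=\bigoplus_\lambda\mathrm{Mat}(a_\lambda)$ be any finite direct sum of matrix algebras, and let $D=\dim\mathcal A$. Set
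$$\tau(X)=\sum_\lambda a_\lambda\mathrm{Tr}X_\lambda,\qquad\langle X,Y\rangle=\tau(X^\dagger Y),\qquad\|X\|_2^2=\langle X,X\rangle.$$
The operator norm satisfies $\|X\|\le\|X\|_2\le\sqrt D\|X\|$. The orthogonal projection onto a subspace $\mathcal T\subseteq\mathcal A$ is denoted by $P_{\mathcal T}$. A Haar-random unitary $U\in\mathcal A$ satisfies
$$\mathbb E|\tau(XU)|^2=\|X\|_2^2.\tag1$$

**Definition 4.** A subspace of $\mathcal A$ with orthonormal basis $\{F_i\}$ is *$\theta$-thin* if
$$\sum_iF_iF_i^\dagger\le\theta I\qquad\text{and}\qquad\sum_iF_i^\dagger F_i\le\theta I.\tag2$$

The two sums are the images of the projection $\sum_i|F_i\rangle\langle F_i|$ under the positive linear maps
$$|X\rangle\langle Y|\mapsto XY^\dagger,\qquad|X\rangle\langle Y|\mapsto Y^\dagger X.\tag3$$
In particular, they do not depend on the basis.

**Lemma 5.** Let $\Gamma$ be a linear map from a finite-dimensional Hilbert space into $\mathcal A$ with $\|\Gamma h\|_2^2\ge\|h\|^2/C$ for all $h$. If the images $F_i$ of an orthonormal basis satisfy (2), then the range of $\Gamma$ is $C\theta$-thin.

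*Proof.* The projection onto the range is at most $C\Gamma\Gamma^\dagger=C\sum_i|F_i\rangle\langle F_i|$. Apply (3). ∎

**Lemma 6.** Let $\mathcal S,\mathcal T$ be $\theta$-thin, let $Y\in\mathcal A$, and let $U\in\mathcal A$ be a Haar-random unitary. Each of
$$\|P_{\mathcal T}(UY)\|,\qquad\max_F\|P_{\mathcal T}(FUY)\|_2,\qquad\max_F\|P_{\mathcal T}(UYF)\|_2$$
has expectation at most $2\|Y\|\sqrt{\theta\ln(2D)}$. The maxima are over $F\in\mathcal S$ with $\|F\|_2\le1$. The second estimate needs only the first inequality of (2) for each subspace.

*Proof.* Assume $\|Y\|=1$. Each quantity is the operator norm of a matrix $\Psi(U)$ that is linear in $U$ and has at most $D$ rows and $D$ columns. We first check that
$$\mathbb E\,\Psi(U)\Psi(U)^\dagger\le\theta I,\qquad\mathbb E\,\Psi(U)^\dagger\Psi(U)\le\theta I.\tag4$$
In the first case, (1) gives $\mathbb E|\Psi(U)\rangle\langle\Psi(U)|\le P_{\mathcal T}$, and we apply (3). In the other two cases, for $F\in\mathcal S$ and $T\in\mathcal T$, it gives
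$$\mathbb E|\langle T,FUY\rangle|^2\le\tau(TT^\dagger FF^\dagger),\qquad\mathbb E|\langle T,UYF\rangle|^2\le\tau(T^\dagger TF^\dagger F).$$
Summing over an orthonormal basis of $\mathcal S$, or of $\mathcal T$, yields (4).

We now use the Gaussian comparison of Marcus and Pisier [20]. Let the matrices $G_\lambda$ have independent complex Gaussian entries of variance $1/a_\lambda$. In the polar decomposition $G_\lambda=U_\lambda|G_\lambda|$, the factors are independent, $U_\lambda$ is Haar distributed, and $\mathbb E|G_\lambda|=\alpha_\lambda I$. The second and fourth moments of $|G_\lambda|$ in the normalized trace are $1$ and $2$, so Hölder's inequality gives $\alpha_\lambda^2\ge1/2$.

Put $G=\bigoplus_\lambda G_\lambda/\alpha_\lambda$. Then $\mathbb E[G\mid U]=U$, so $\mathbb E\|\Psi(U)\|\le\mathbb E\|\Psi(G)\|$. Comparing covariances shows that $\Psi(G)$ satisfies (4) with $2\theta$ in place of $\theta$.

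Finally, a centered Gaussian $d_1\times d_2$ matrix $Z$ with $\|\mathbb EZZ^\dagger\|,\|\mathbb EZ^\dagger Z\|\le v$ satisfies $\mathbb E\|Z\|\le\sqrt{2v\ln(d_1+d_2)}$ [19, Theorem 4.1.1]. Apply this to $\Psi(G)$. ∎

## III. Plotkin Bounds and Dense Codes

**Theorem 7.** Every $((n,M,d;c))$ EA quantum code satisfies $(1-1/M)d\le3n/4$. If the code is CWS, then $(1-1/M)d\le n/2+c/4$.

*Proof.* Let $r=2^c$, and let $|\Phi_r\rangle$ be maximally entangled of Schmidt rank $r$. An orthonormal basis of the code has the form $|\psi_x\rangle=(V_x\otimes I)|\Phi_r\rangle$ with isometries $V_x$. Parseval's identity for $V_xV_y^\dagger$ shows that
$$p_{xy}(E)=r2^{-n}|\langle\psi_y|E\otimes I|\psi_x\rangle|^2$$
is a probability distribution on $\overline{\mathcal G}_n$. For $x\ne y$, it is supported on weights at least $d$.

Under $p_{xy}$, the $i$th factor is the identity with probability $\frac r2\mathrm{Tr}(\omega_x\omega_y)$, where $\omega_x$ is the marginal of $\psi_x$ on qubit $i$ and Bob's system. That space has dimension $2r$, so this probability averages to at least $1/4$ over independent uniform $x,y$. The mean weight is therefore at most $3n/4$, which proves the first bound.

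Now let the code be CWS, and ignore phases. No nonidentity stabilizer of $|S\rangle$ is supported on Bob's qubits. By symplectic duality, every Pauli operator on Bob's qubits is then the restriction of a stabilizer. Hence Alice's operators $X_i,Z_i$ span the $(n+c)$-dimensional binary space of Pauli operators modulo stabilizers.

Choose a basis among them, and replace each $W_x$ by the equivalent product of basis elements. Suppose that $n_j$ qubits carry exactly $j$ basis elements. Then $2n_2+n_1=n+c$ and $n_1+n_2\le n$. The average weight of $W_xW_y$ is at most $3n_2/4+n_1/2\le n/2+c/4$, while this weight is at least $d$ for $x\ne y$. ∎

We will build quantum codes from codes for classical messages.

**Definition 8.** An $(n,M,d;r)$ *dense code* is a family of isometries $V_1,\dots,V_M:\mathbb C^r\to(\mathbb C^2)^{\otimes n}$ such that $\mathrm{Tr}(V_x^\dagger EV_y)=0$ whenever $x\ne y$, $E\in\overline{\mathcal G}_n$, and $\mathrm{wt}(E)<d$. We call $r$ its *rank*.

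**Lemma 9.**

1. Dense codes $(n,M,d;r_j)$, $1\le j\le t$, yield an $(n+\lceil\log_2t\rceil,M,d;\sum_jr_j)$ dense code.
2. Dense codes $(n,M,d;r_j)$, $1\le j\le N$, and a classical $M$-ary code of length $N$, size $M'$, and distance $d'$ yield an $(nN,M',dd';\prod_jr_j)$ dense code.
3. An $(n,4^k,d;2^c)$ dense code yields an $((n+2k,2^k,d;c+k))$ EA quantum code.

*Proof.* 1) On the $j$th summand of $\bigoplus_j\mathbb C^{r_j}$, apply the $j$th code and write $j$ in extra qubits. The trace in Definition 8 is a linear combination of the traces for the summands.

2) Encode each symbol by its own dense code. An error of weight less than $dd'$ has weight less than $d$ on some block in which the two classical codewords differ. The trace factorizes, and the factor of that block vanishes.

3) This is a coherent form of the teleportation scheme of [4]. Index $\overline{\mathcal G}_k$ as $\{\sigma_x\}$ and encode
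$$|\varphi\rangle\mapsto2^{-k}\sum_x|x\rangle\otimes(V_x\otimes I)|\Phi_{2^c}\rangle\otimes\sigma_x|\varphi\rangle.$$
Alice holds the first register and Bob holds the last. Bob's marginal is maximally mixed. For an error of weight less than $d$, all cross terms $x\ne y$ vanish. The matrix element between the encodings of $\varphi'$ and $\varphi$ is therefore a constant times $\langle\varphi'|\varphi\rangle$. ∎

These facts give the benchmark
$$\delta^*_{\rm stab}(\rho)=\delta^*_{\rm CWS}(\rho)=\frac12+\frac\rho4.\tag5$$
The upper bound is Theorem 7. For the lower bound, follow [9] and use the Pauli operators that are arbitrary on $c$ qubits and equal to $I$ or $X$ elsewhere. Their mean weight is $n/2+c/4$. For $k=\lfloor\gamma^2n\rfloor$, Hoeffding's inequality and a union bound give a linear map $x\mapsto W_x$ on $\mathbb F_2^{2k}$ with $\mathrm{wt}(W_x)\ge n/2+c/4-\gamma n$ for $x\ne0$. The isometries $V_x|\phi\rangle=W_x|\phi\rangle|0^{n-c}\rangle$ form a dense code of that distance. The encoder in Lemma 9(3) is then a Clifford circuit. Take $c=\lfloor\rho n\rfloor-k$ and let $\gamma\to0$.

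## IV. A Gilbert–Varshamov-Type Theorem for Kraus Operators

We keep the notation of Section II-C. The subspace $\mathcal S$ plays the role of the errors.

**Theorem 10.** Let $\mathcal S\subseteq\mathcal A$ be $\theta$-thin, and let $M,L\ge2$ be integers with
$$2^L\ge2^{10}ML\sqrt D,\qquad2^{24}(ML)^3\,\theta\ln(2D)\le1.\tag6$$
Then there are $K_{x,i}\in\mathcal A$, for $1\le x\le M$ and $1\le i\le L$, such that
$$\sum_iK_{x,i}^\dagger K_{x,i}=I\quad\text{for all }x,\qquad K_{x,i}\perp\mathcal SK_{y,j}\quad\text{for all }x>y\text{ and all }i,j.$$

*Proof.* Put $N=ML$ and $\eta=1/(64N)\le1/256$. We take $K_{x,i}=2^{-i/2}Z_{x,i}$ and create the $Z_{x,i}$ in lexicographic order. At any moment, $\mathcal T$ denotes the sum of the spaces $\mathcal SZ$ over the operators $Z$ created so far. We maintain two properties.

- **(P1)** A new operator $Z$ is within $7\eta$ of a unitary in operator norm. With $\mathcal T$ taken just before its creation, $Z\perp\mathcal T$ and $\|P_{\mathcal T}(FZ)\|_2\le2\eta\|F\|_2$ for all $F\in\mathcal S$.
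- **(P2)** Each operator is altered at most once afterwards, by at most $\eta$ in operator norm.

*Step 1: the space $\mathcal T$ stays thin.* All singular values of every $Z$ lie in $[1/2,2]$. Take two different operators $Z,Z'$ in the list, and unit vectors $F,F'\in\mathcal S$. By (P1), $|\langle F'Z',FZ\rangle|\le4\eta$ when the later operator is created. By (P2), this quantity never exceeds $8\eta$. Hence, for arbitrary $F_Z\in\mathcal S$,
$$\Big\|\sum_ZF_ZZ\Big\|_2^2\ge\Big(\frac14-8\eta N\Big)\sum_Z\|F_Z\|_2^2=\frac18\sum_Z\|F_Z\|_2^2.$$
If $\{F_j\}$ is an orthonormal basis of $\mathcal S$, the family of all $F_jZ$ satisfies (2) with constant $4N\theta$. By Lemma 5, $\mathcal T$ is $32N\theta$-thin.

*Step 2: approximate normalization.* Fix $x$ and drop it from the notation. Let $\mathcal T_0$ be the value of $\mathcal T$ once all earlier messages are finished. Define
$$R_i=I-\sum_{j\le i}2^{-j}Z_j^\dagger Z_j.$$
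We keep $\|2^iR_i-I\|\le3\eta$, which holds for $i=0$.

Given $R_{i-1}$, put $Y_i=(2^iR_{i-1}-I)^{1/2}$. Then $\|Y_i-I\|\le6\eta$. Choose a unitary $U_i\in\mathcal A$ such that
$$\|P_{\mathcal T}(U_iY_i)\|\le\eta,\qquad\|P_{\mathcal T}(FU_iY_i)\|_2\le\eta\|F\|_2\quad(F\in\mathcal S),$$
and, if $i=2$, also
$$\|P_{\mathcal T_0}(U_2U_1^\dagger T)\|_2\le\eta\|T\|_2\quad(T\in\mathcal T_0).\tag7$$
Such a unitary exists. Indeed, by Lemma 6, Step 1, and (6), the expectations of the three norms add up to at most $10\sqrt{32N\theta\ln(2D)}\le\eta$.

Set $Z_i=U_iY_i-P_{\mathcal T}(U_iY_i)$. This operator satisfies (P1), and
$$\|2^iR_i-I\|=\|Y_i^2-Z_i^\dagger Z_i\|\le2(1+6\eta)\eta+\eta^2\le3\eta.$$
After $L$ steps, all $K_i$ lie in $\mathcal T_0^\perp$, and $\sum_iK_i^\dagger K_i=I-R_L$. By (6),
$$\|R_L\|_2\le\varepsilon:=2^{1-L}\sqrt D\le\eta/8.$$

*Step 3: exact normalization.* Let $P^\perp$ project onto $\mathcal T_0^\perp$. For $H\in\mathcal A$, write
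$$U_2H=U_2U_1^\dagger P_{\mathcal T_0}(U_1H)+U_2U_1^\dagger P^\perp(U_1H).$$
Together with (7), this gives
$$\|H\|_2\le\|P^\perp(U_2H)\|_2+\eta\|H\|_2+\|P^\perp(U_1H)\|_2.$$
Hence $\sum_{i=1}^2\|P^\perp(Z_iH)\|_2\ge(1-15\eta)\|H\|_2$, and so
$$\sum_{i=1}^2\|P^\perp(K_iH)\|_2^2\ge\frac1{16}\|H\|_2^2.$$
This is a lower bound for the adjoint of the map
$$\mathcal T_0^\perp\oplus\mathcal T_0^\perp\to\mathcal A,\qquad(\Delta_1,\Delta_2)\mapsto K_1^\dagger\Delta_1+K_2^\dagger\Delta_2.$$
The map therefore has a linear right inverse of norm at most $4$.

For Hermitian $H$, let $(\Delta_1(H),\Delta_2(H))$ be the image of $H/2$ under this right inverse. Then $\sum_i\|\Delta_i(H)\|_2^2\le4\|H\|_2^2$. Adding $\Delta_i(H)$ to $K_i$ for $i=1,2$ adds $H+\sum_i\Delta_i(H)^\dagger\Delta_i(H)$ to $\sum_iK_i^\dagger K_i$. Thus we need a fixed point of
$$H\mapsto R_L-\sum_{i=1}^2\Delta_i(H)^\dagger\Delta_i(H).$$
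This continuous map preserves the ball of Hermitian $H$ with $\|H\|_2\le2\varepsilon$, because $\varepsilon+16\varepsilon^2\le2\varepsilon$. Brouwer's theorem supplies a fixed point.

The corrected operators are exactly normalized and still lie in $\mathcal T_0^\perp$. Each of $Z_1,Z_2$ changes by at most $8\varepsilon\le\eta$, so (P2) holds and we can proceed to the next message. ∎

The next lemma lets us lower the size of one block by one. We will use it to control the divisors of the rank.

**Lemma 11.** Let $\mathcal S=\mathcal S^\dagger$ be $\theta$-thin, with $64\,\theta\ln(2D)\le1$, and suppose that some block of $\mathcal A$ has size $a\ge1/\theta$. Then there are a projection $Q\in\mathcal A$ of corank one and a $16\theta$-thin subspace $\mathcal S'$ of the algebra $\mathcal A'=Q\mathcal AQ$ with the following property. For $K,K'\in\mathcal A'$, if $K\perp\mathcal S'K'$ in $\mathcal A'$, then $K\perp\mathcal SK'$ in $\mathcal A$.

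*Proof.* Let $e_0$ be a rank-one projection in the given block. The space $\mathcal Ae_0$ satisfies the first inequality of (2) with constant $1/a\le\theta$. By the second estimate of Lemma 6, some conjugate $e=Ue_0U^\dagger$ satisfies $\|Fe\|_2\le\|F\|_2/4$ for all $F\in\mathcal S$. Taking adjoints gives the same bound for $eF$. With $Q=I-e$, we obtain $\|QFQ\|_2\ge\|F\|_2/2$.

Let $\tau'$ be the trace of Section II-C for $\mathcal A'$. Then $\tau(X)=\tau'(zX)$ on $\mathcal A'$, where the central element $z$ equals $a/(a-1)\le2$ on the shortened block and $1$ elsewhere.

Let $\mathcal S'$ be the image of $\mathcal S$ under $F\mapsto zQFQ$. This map shrinks norms by at most a factor of $2$, and the images of an orthonormal basis satisfy (2) with constant $4\theta$. By Lemma 5, $\mathcal S'$ is $16\theta$-thin. The last assertion follows from $\tau'(K^\dagger zQFQK')=\tau(K^\dagger FK')$. ∎

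## V. Lower Bounds for EA Quantum Codes

For $0<\beta\le1$, put $\delta_\beta=2/3+\beta/12$. The case $\beta=1$ is the one that reaches the Plotkin limit.

### A. Dense Codes from Spin Sectors

**Theorem 12.** Fix $0<\beta\le1$, $0<\gamma<1/2$, $M\ge2$, and an odd prime $p$. For all sufficiently large $n$, there is an $(n,M,d;r)$ dense code with
$$d\ge(\delta_\beta-\gamma)n,\qquad|\log_2r-\beta\rho_0n|\le\gamma n,\qquad p\nmid r.$$

*Proof.* By Lemma 3(3), we can fix $m$ such that $m+1$ is a power of $p$ and
$$|h_m-\rho_0|+\frac{2\log_2(m+1)}m\le\frac\gamma2.\tag8$$
Take $\ell$ blocks of $m$ qubits, where $\ell\to\infty$, and put $\ell_1=\lceil\beta\ell\rceil$.

*The algebra.* Draw $s_1,\dots,s_{\ell_1}$ independently from $\pi$, and set $s_i=0$ for $i>\ell_1$. Group the outcomes $\lambda=(s_1,\dots,s_\ell)$ by the empirical distribution, or type, of their first $\ell_1$ entries. Let $\Lambda$ be the most probable class.

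There are at most $(\ell+1)^m$ types, so $\Lambda$ has probability at least $(\ell+1)^{-m}$. Any fixed deviation of the type from $\pi$ has exponentially small probability. Hence the type of $\Lambda$ tends to $\pi$.

The numbers $a=\prod_ia_{s_i}$ and $b=\prod_ib_{s_i}$ are constant on $\Lambda$. The first grows exponentially in $\ell$. The second satisfies
$$\log_2b=(\beta h_m+o(1))\ell m,\tag9$$
and $p\nmid b$ by Lemma 3(4).

Let $\mathcal A=\bigoplus_{\lambda\in\Lambda}\mathrm{Mat}(a)$. An element $X\in\mathcal A$ acts on the $\ell m$ qubits as $\widehat X=\bigoplus_\lambda X_\lambda\otimes I_b$, extended by zero on the other sectors. We have $\mathrm{Tr}\widehat X=(b/a)\tau(X)$. The probability bound on $\Lambda$ gives
$$(\ell+1)^{-m}D_*\le D=|\Lambda|a^2\le D_*,\qquad D_*:=D_m^{\ell_1}(m+1)^{2(\ell-\ell_1)}.$$

*The errors.* For $E\in\overline{\mathcal G}_{\ell m}$, average $E$ over permutations within each block and keep the sectors in $\Lambda$. This defines a Hermitian element $F_E\in\mathcal A$, characterized by
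$$\mathrm{Tr}(E\widehat X)=(b/a)\,\tau(F_EX)\qquad(X\in\mathcal A).\tag{10}$$
Let $d=\lceil(\delta_\beta-\gamma/2)\ell m\rceil$, and let $\mathcal S$ be the span of the $F_E$ with $\mathrm{wt}(E)<d$.

Use the basis of Lemma 3(1) on the first $\ell_1$ blocks and that of Lemma 3(2) on the others. There are $D_*$ tensor products of basis elements. Their average total weight is at least $\delta_\beta\ell m$. The restrictions to $\Lambda$ of those with total weight less than $d$ span a space containing $\mathcal S$. Hoeffding's inequality gives
$$\frac{\dim\mathcal S}D\le(\ell+1)^me^{-\gamma^2\ell/2}.$$

*Thinness.* Consider conjugation by $u_1^{\otimes m}\otimes\dots\otimes u_\ell^{\otimes m}$, with $u_i\in SU(2)$, and by permutations of the first $\ell_1$ blocks. These maps preserve $\mathcal A$, $\tau$, and the span of the errors of weight less than $d$. By (10), they preserve $\mathcal S$, so they fix both sums in (2).

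An element of $\mathcal A$ fixed by all these maps is scalar on each sector, by Schur's lemma. The scalars agree because the permutations act transitively on $\Lambda$. Applying $\tau$ shows that both sums equal $(\dim\mathcal S/D)I$. Thus $\mathcal S$ is $\theta$-thin for $\theta=\max\{\dim\mathcal S/D,1/a\}$, which is exponentially small in $\ell$.

*The code.* Since $\ln D=O(\ell)$, some $L=O(\ell)$ satisfies (6) for large $\ell$, even with $16\theta$ in place of $\theta$. If $p\nmid|\Lambda|a$, apply Theorem 10 to $\mathcal A$ and put $Q=I$. Otherwise apply it to the algebra $Q\mathcal AQ$ of Lemma 11.

In either case, the rank $r$ of $\widehat Q$, which is $|\Lambda|ab$ or $(|\Lambda|a-1)b$, is not divisible by $p$. Define isometries on the range of $\widehat Q$ by
$$V_x=\sum_{i=1}^L|i\rangle\otimes\widehat K_{x,i},$$
where $|i\rangle$ occupies $\lceil\log_2L\rceil$ extra qubits. Let $E'$ be any error on the extra qubits, and let $\mathrm{wt}(E)<d$. For $x>y$, equation (10) gives
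$$\mathrm{Tr}\big(V_x^\dagger(E'\otimes E)V_y\big)=\frac ba\sum_{i,j}\langle i|E'|j\rangle\,\langle K_{x,i},F_EK_{y,j}\rangle=0.$$
Complex conjugation covers $x<y$.

Given $n$, choose the largest $\ell$ for which this code fits, and pad it with idle qubits. Then $\ell m=n-O(\log n)$, which gives the required distance. The estimate on $r$ follows from (8), (9), and $1\le r/b\le(m+1)^{2\ell}$. ∎

### B. Quantum Codes of Positive Rate

It remains to obtain exponentially many messages and a rank that is exactly a power of two.

**Theorem 13.** For $0<\rho\le1$,
$$\min\Big\{\frac34,\ \frac23+\frac{\rho\ln2}4\Big\}\le\delta^*(\rho)\le\frac34.$$
In particular, $\delta^*(\rho)=3/4$ whenever $\rho\ge1/(3\ln2)$.

*Proof.* The upper bound is Theorem 7. For the lower bound, fix $\beta\in(0,1]$ and a small $\gamma>0$ with $\beta\rho_0+3\gamma<\rho$. Fix an integer $M>1/\gamma$.

*Step 1: two ranks with no common odd factor.* Take one code from Theorem 12, of length $n_0$ and rank $r_0$. Let $q$ be the product of the odd primes dividing $r_0$. For a large multiple $n$ of $n_0$, Lemma 9(2) with a repetition code gives a dense code of length $n$ and rank $u=r_0^{n/n_0}$.

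If $q=1$, use the same code as the second code, and put $v=u$. Otherwise, for each prime $p\mid q$, take a code of length $n$ from Theorem 12 whose rank $r_p$ is not divisible by $p$. Combine $q/p$ copies of each by Lemma 9(1). The resulting rank
$$v=\sum_{p\mid q}(q/p)r_p$$
is coprime to $q$, and the number of summands does not depend on $n$.

Take $n$ large, pad the two codes to a common length, and call that length $n$ again. We now have $(n,M,d;u)$ and $(n,M,d;v)$ dense codes such that:

- $d\ge(\delta_\beta-2\gamma)n$;
- $\log_2u$ and $\log_2v$ are within $2\gamma n$ of $\beta\rho_0n$;
- $\gcd(u,v)=2^g$ for some $g\ge0$.

These two codes stay fixed from now on.

*Step 2: a power of two.* Put $w=\max\{u,v\}$. For large $N$, let $c=\lceil\log_2(Nw^{N+1})\rceil$. We claim that
$$2^c=\sum_{i=0}^Nt_iu^iv^{N-i}\tag{11}$$
for some nonnegative integers $t_i$.

Let $u',v',w'$ be $u,v,w$ divided by $2^g$, and let $z=2^{c-gN}$. Then $z$ is an integer and $z\ge Nw'^{N+1}$. Since $u'$ and $v'$ are coprime, we can choose $t_0,\dots,t_{N-1}\in\{0,\dots,u'-1\}$ successively so that $u'^{j+1}$ divides $z-\sum_{i\le j}t_iu'^iv'^{N-i}$ for each $j<N$. The total subtracted is at most $Nw'^{N+1}\le z$. The remainder is therefore $t_Nu'^N$ with $t_N\ge0$, which proves (11).

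The number of terms, counted with multiplicity, satisfies
$$t:=\sum_it_i\le\frac{2^c}{\min\{u,v\}^N}\le2Nw\,2^{4\gamma nN}.$$

*Step 3: the outer code.* Since $1-\gamma<1-1/M$, the classical Gilbert–Varshamov bound gives $\kappa\in(0,\gamma)$ with the following property. For all large $N$, there is an $M$-ary code of length $N$, distance at least $(1-\gamma)N$, and size $4^k$, where $k=\lfloor\kappa N\rfloor$.

By Lemma 9(2), it yields a dense code of rank $u^iv^{N-i}$ for every $i$. By Lemma 9(1) and (11), $t_i$ copies of each combine into a dense code of rank $2^c$. Lemma 9(3) then gives an $((n',2^k,d';c'))$ EA quantum code with
$$nN\le n'=nN+\lceil\log_2t\rceil+2k\le(1+6\gamma)nN+o(N),$$
$$d'\ge(1-\gamma)(\delta_\beta-2\gamma)nN,\qquad c'\le(\beta\rho_0+3\gamma)nN+o(N).$$
As $N\to\infty$, the rate stays bounded away from zero, and eventually $c'\le\rho n'$. Hence
$$\delta^*(\rho)\ge\frac{(1-\gamma)(\delta_\beta-2\gamma)}{1+6\gamma}.$$
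Let $\gamma\to0$, and then let $\beta$ increase to $\min\{1,\rho/\rho_0\}$. ∎

### C. Comparison with the Linear Programming Bounds

By (5) and Theorem 13, $\delta^*(\rho)>\delta^*_{\rm CWS}(\rho)$ for every $0<\rho<1$. Table I lists some values.

**Table I.** Supremum of the relative distances achievable at positive rate.

| $\rho$ | $1/4$ | $\rho_0$ | $3/4$ | $1$ |
|---|---|---|---|---|
| Stabilizer or CWS codes | $0.5625$ | $0.6202\ldots$ | $0.6875$ | $0.75$ |
| General codes | $\ge0.7099$ | $0.75$ | $0.75$ | $0.75$ |

For nondegenerate codes, the Hamming and first linear programming bounds of [1, Sec. IV] have the asymptotic forms
$$R\le1+\rho-\tfrac\delta2\log_23-H_2(\tfrac\delta2),\qquad R\le\rho-1+H_2(\xi)+\xi\log_23,$$
where $\xi=\frac34-\frac\delta2-\frac12\sqrt{3\delta(1-\delta)}$. As $\delta\to3/4$, the right-hand sides tend to $\rho-0.548\ldots$ and $\rho-1$. Thus nondegenerate codes need $\rho\to1$ to approach the Plotkin limit. For $\rho=\rho_0$ and $\delta$ close to $3/4$, the codes of Theorem 13 are necessarily degenerate and not CWS.

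The two questions of [1] about violating these bounds at positive rate are already answered by teleportation codes with small $\rho$ and $\delta$ near $1/2$. Theorem 13 shows how far the violation extends. For codes with entanglement rate at most $\rho$, where $\rho\ge\rho_0$, no valid upper bound on the rate can vanish at any $\delta<3/4$. This applies to every choice of polynomial in the method of [1], and to any strengthening of that method.

## VI. Discussion

We have determined $\delta^*(\rho)$ for $1/(3\ln2)\le\rho\le1$. On this interval, additional entanglement does not enlarge the range of relative distances achievable at positive rate. For stabilizer codes, that range grows all the way to $\rho=1$.

We have not shown that $1/(3\ln2)$ is the least entanglement rate at which $\delta^*(\rho)=3/4$. For smaller $\rho$, our only upper bound for general codes is $3/4$. Is $\delta^*(\rho)<3/4$ for some $\rho>0$?

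The rates we obtain are positive but small, and the proof gives no efficient encoder or decoder. Explicit constructions, and the best rate as $\delta$ approaches $3/4$ with $\rho<1$ fixed, are left open.
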